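\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\prox}{\mathrm{prox}_{\alpha g}}
\newcommand{\astar}{\alpha^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Proximal Gradient Dynamics:\\ Entrainment, Chaos, and the Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the proximal gradient dynamics forget their initial condition
when the optimization problem varies periodically in time. Descent and cost
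tracking are known to hold at every step size. We show that entrainment has a
sharp threshold. For an $m$-strongly convex, $L$-smooth loss and any convex
regularizer, the dynamics contract at every step size below
$4/(\sqrt L-\sqrt m)^2$, and we find the exact worst-case rate. At every larger
step size, some smooth planar problem in this class responds chaotically to a
periodic linear term. We compute the supremum of the topological entropy in each
dimension, and we give the threshold in closed form under curvature bounds on the
regularizer. We also show that quadratics are the only smooth losses that entrain
for all step sizes and regularizers. Finally, we treat the $\ell_1$ and nuclear
norms, for which the threshold is sharp as the dimension grows.
\end{abstract}

\section{Introduction}
A continuous-time optimizer in a circuit or a feedback loop is driven by data
that keep changing. Its state should stay near the moving minimizer, which is
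\emph{tracking}. After a transient, its state should also depend on the data
alone, and not on the initial condition. For periodic data this is
\emph{entrainment}: all trajectories approach one response with the period of the
input.

Gokhale, Davydov and Bullo~\cite{GDB} showed that the proximal gradient dynamics
decrease the cost at every step size $\alpha>0$. Under a proximal
Polyak--\L ojasiewicz (PL) condition they also proved exponential decay of the
cost and a tracking bound. For strongly convex losses none of these results
restricts $\alpha$, which suggests that the step size is a free parameter in
continuous time. We ask whether it is still free when entrainment is required.
It is not: the worst case passes directly from global contraction to chaos at an
explicit step size.

\textit{Related Work:} The dynamics were studied by Antipin~\cite{Ant} and
Bolte~\cite{Bol} for projections, and by Abbas and Attouch~\cite{AA} for general
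regularizers. Contracting systems entrain~\cite{RdBS}. To our knowledge, the best
contraction rate available for general $m$-strongly convex, $L$-smooth losses is
\begin{equation}\label{eq:old}
1-\max\{|1-\alpha m|,\,|1-\alpha L|\},\qquad \alpha<2/L,
\end{equation}
see~\cite{HJ,DCGRB}. Large step sizes are covered when the loss is quadratic, by
means of weighted norms~\cite{DCGRB,CGDRB}. The range $\alpha<4/L$ appears in
convergence results for the flow and the under-relaxed iteration with a
cocoercive operator~\cite{AA,GM}. Our contraction estimate is a computation with
the scaled relative graphs of Ryu, Hannah and Yin~\cite{RHY}.

The failure of such an estimate in one norm does not decide entrainment, as
quadratic losses show, so most of our work concerns the converse. Sontag and
coauthors~\cite{Son,NRS} gave other systems that converge under constant inputs
and are chaotic under periodic ones. We use three classical devices:
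destabilization by fast switching~\cite{Lib}, H\'enon's factorization of a
folding map~\cite{Hen}, and covering relations~\cite{ZG}.

\textit{Contributions:} Theorem~\ref{thm:contract} gives a contraction rate
$c(\alpha)$ and the step size $\astar$ at which it changes sign. For arbitrary
regularizers, this more than doubles the range in~\eqref{eq:old} and improves the
best rate by the factor $2L/(L+m)$. Our main result, Theorem~\ref{thm:main}, shows
that $c(\alpha)$ is the exact worst-case rate and that, for every $\alpha>\astar$,
the period map of a planar problem can imitate any interval map. Only the linear
term of the cost depends on time. Theorem~\ref{thm:entropy} gives the exact
worst-case entropy, and Theorem~\ref{thm:rigid} identifies the losses and
regularizers that always entrain.

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:below}
and~\ref{sec:above} treat the two sides of the threshold, and
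Section~\ref{sec:apps} treats specific regularizers. The constructions are
carried out in the Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}
\emph{Notation:} The symbol $\|\cdot\|$ is the Euclidean norm or its operator
norm, and $e_1,e_2,\dots$ is the standard basis. CCP stands for closed, convex and
proper. For $0\le m<L\le\infty$, the class $\F(m,L)$ consists of the CCP functions
$h$ on $\R^n$ such that $h-\frac m2\|\cdot\|^2$ is convex and, if $L<\infty$, $h$
is finite and $\frac L2\|\cdot\|^2-h$ is convex. Thus $\F(0,\infty)$ contains all
CCP functions. The functions that we construct and call smooth are $C^\infty$.

\subsection{The forced proximal gradient dynamics}
Fix $0<m<L<\infty$ and $0\le m_g<L_g\le\infty$. For a loss $f\in\F(m,L)$, a
regularizer $g\in\F(m_g,L_g)$ and a bounded measurable input $u$, consider
\[
\min_x\ f(x)+g(x)-\ip{u(t)}{x}.
\]
The proximal gradient dynamics for this problem are
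\begin{equation}\label{eq:dyn}
\dot x=-x+\prox\bigl(x-\alpha\nabla f(x)+\alpha u(t)\bigr),
\end{equation}
where $\prox(v)$ minimizes $\alpha g+\frac12\|\cdot-v\|^2$. The right-hand side
is globally Lipschitz in $(x,u)$. If $u$ is $T$-periodic, the \emph{period map}
$\Pi\colon x(0)\mapsto x(T)$ is therefore a homeomorphism. It depends
continuously on $u\in L^1(0,T)$, uniformly in $x(0)$.

\begin{defn}[Entrainment]
The dynamics~\eqref{eq:dyn} \emph{entrain} if, for every $T>0$ and every
$T$-periodic input, they have a globally asymptotically stable $T$-periodic
solution.
\end{defn}

\subsection{Curvature bounds and the critical step size}
Throughout, we set
\[
w=1-\frac{\alpha(L+m)}2,\quad r=\frac{\alpha(L-m)}2,\quad
p_-=\frac1{1+\alpha L_g},\quad p_+=\frac1{1+\alpha m_g},
\]
together with $a=(p_++p_-)/2$ and $d=(p_+-p_-)/2$. For $h\in\F(m,L)$, the map
$\nabla h-\frac{L+m}2I$ is $\frac{L-m}2$-Lipschitz. Moreover, $\prox$ is the
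gradient of the conjugate of $\alpha g+\frac12\|\cdot\|^2$, and this conjugate
lies in $\F(p_-,p_+)$~\cite{BC}. Hence
\begin{equation}\label{eq:lip}
I-\alpha\nabla f-wI\ \text{ is $r$-Lipschitz},\qquad
\prox-aI\ \text{ is $d$-Lipschitz}.
\end{equation}
Define
\begin{align}
c(\alpha)&=1-\max_{p_-\le\sigma\le p_+}
 \Bigl(w\,\frac{\sigma^2+p_-p_+}{p_-+p_+}+r\sigma\Bigr),\label{eq:rate}\\
\Delta&=\sqrt{(L_g+L)(L_g+m)}-L_g-\sqrt{(m_g+L)(m_g+m)}-m_g.\label{eq:Delta}
\end{align}
If $L_g=\infty$, the first two terms of $\Delta$ are replaced by their limit
$(L+m)/2$. The \emph{critical step size} is $\astar=2/\Delta$ if $\Delta>0$, and
$\astar=\infty$ otherwise.

\section{Contraction below the critical step size}\label{sec:below}

\begin{thm}[Contraction and entrainment]\label{thm:contract}
Let $f\in\F(m,L)$, $g\in\F(m_g,L_g)$ and $\alpha>0$.
\begin{enumerate}
\item Two solutions of~\eqref{eq:dyn} with the same input satisfy
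$\|x(t)-\tilde x(t)\|\le\e^{-c(\alpha)t}\|x(0)-\tilde x(0)\|$ for $t\ge0$.
\item The number $c(\alpha)$ has the sign of $\astar-\alpha$. In particular, the
dynamics entrain if $\alpha<\astar$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Take $x\ne\tilde x$. Let $\xi$, $\eta$ and $\zeta$ be the differences of the
two states, of the two arguments of $\prox$ and of its two values, each divided
by $\|x-\tilde x\|$. By~\eqref{eq:lip},
\begin{equation}\label{eq:incr}
\|\xi\|=1,\qquad\|\eta-w\xi\|\le r,\qquad\|\zeta-a\eta\|\le d\|\eta\|.
\end{equation}
Write $\eta=\|\eta\|e$ with $\|e\|=1$, and put $y=a\xi+de$. Then
$\sigma=\|y\|$ lies in $[p_-,p_+]$, and expanding $\|y-a\xi\|^2=d^2$ gives
$\ip y\xi=(\sigma^2+p_-p_+)/(p_-+p_+)$. Consequently
\begin{equation}\label{eq:osl}
\ip\xi\zeta\le\ip y\eta\le w\ip y\xi+r\sigma\le1-c(\alpha).
\end{equation}
Thus $\frac{d}{dt}\|x-\tilde x\|^2\le-2c(\alpha)\|x-\tilde x\|^2$, which proves (i).

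(ii) Let $M_f$ and $R_f$ be the midpoint and half-length of $[m,L]$. Suppose first
that $L_g=\infty$. Substituting $\sigma=p_+s$ gives
\[
c(\alpha)/p_+=\min_{0\le s\le1}\,(1+\alpha m_g-ws^2-rs).
\]
The expression in parentheses is positive at $s=1$. For $s<1$, its quotient by
$\alpha(1-s^2)$ is
\[
\frac1\alpha-M_f+\frac{m+m_g}{2(1-s)}+\frac{L+m_g}{2(1+s)}.
\]
The minimum of this quotient over $[0,1)$ is
$\frac1\alpha-M_f+\frac14(\sqrt{m+m_g}+\sqrt{L+m_g})^2=\frac1\alpha-\frac\Delta2$,
which has the sign of $\astar-\alpha$.

Now let $L_g<\infty$, and define $M_g,R_g$ in the same way. For $y\in\mathbb C$,
the maximum of $\operatorname{Re}(y\eta)$ over $|\eta-w|\le r$ is
$w\operatorname{Re}y+r|y|$. This convex function attains its maximum over the
disc $|y-a|\le d$ on the boundary. Inverting that disc, we see that $1-c(\alpha)$
is the largest real part of a point of
\[
\mathcal S=\Bigl\{\frac{1-\alpha H}{1+\alpha G}:\ G,H\in\mathbb C,\
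|H-M_f|\le R_f,\ |G-M_g|\le R_g\Bigr\}.
\]
We have $1+i\omega\in\mathcal S$ if and only if
$i\omega/\alpha+(1+i\omega)G+H=0$ for some such $G,H$. The left-hand side ranges
over a disc, so with $t=\sqrt{1+\omega^2}$ the condition is
\begin{equation}\label{eq:circle}
(M_f+M_g)^2+(t^2-1)(M_g+1/\alpha)^2\le(R_f+R_gt)^2.
\end{equation}
It fails at $t=1$. For $t>1$ put $z=(t-1)/(t+1)\in(0,1)$,
$U=(m+m_g)(L+L_g)$ and $V=(L+m_g)(m+L_g)$, so that $0<U<V$.
Then~\eqref{eq:circle} reads
\[
(M_g+1/\alpha)^2\le R_g^2+\tfrac14\,(U+V-U/z-Vz).
\]
The right-hand side is largest at $z=\sqrt{U/V}$, where it equals
$(M_g+\Delta/2)^2$. Since $M_g+\Delta/2>0$, the set $\mathcal S$ meets the line
$1+i\R$ exactly when $\alpha\ge\astar$.

The set $\mathcal S$ is compact and connected, and it contains a real number less
than $1$. Hence $c(\alpha)>0$ for $\alpha<\astar$. For $\alpha>\astar$,
inequality~\eqref{eq:circle} is strict for some $t$, so $H$ can be taken in the
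interior of its disc. Varying $H$ then gives $c(\alpha)<0$. The case
$\alpha=\astar$ follows by continuity. Finally, if $c(\alpha)>0$, then $\Pi$ is a
strict contraction, and its fixed point gives the required periodic solution.
\end{proof}

Evaluating~\eqref{eq:rate} and~\eqref{eq:Delta} at $(m_g,L_g)=(0,\infty)$ gives
the following.

\begin{cor}[Arbitrary regularizers]\label{cor:ccp}
For the class of all CCP regularizers,
\[
\astar=\frac4{(\sqrt L-\sqrt m)^2},\qquad
c(\alpha)=\begin{cases}
\alpha m,&\alpha\le 4/(L+3m),\\[2pt]
1-\dfrac{\alpha^2(L-m)^2}{8(\alpha(L+m)-2)},&\alpha\ge 4/(L+3m).
\end{cases}
\]
The largest rate is $4Lm/(L+m)^2$, attained at $\alpha=4/(L+m)$.
\end{cor}

\begin{remark}
The best step size for~\eqref{eq:old} is $2/(L+m)$, half of the above, with rate
$2m/(L+m)$. Estimate~\eqref{eq:osl} is pointwise in time, so it also holds when
$f$ and $g$ themselves vary within their classes.
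\end{remark}

\section{Chaos above the critical step size}\label{sec:above}

\begin{defn}[Imitation]
Let $q\colon[-1,1]\to[-2,2]$ be continuous and let $\delta>0$. A continuous map
$\Pi$ of $\R^n$ \emph{$\delta$-imitates} $q$ if, in some affine coordinates
$(s,y)\in\R\times\R^{n-1}$,
\[
\|\Pi(s,y)-(q(s),0)\|<\delta\qquad\text{whenever }|s|\le1,\ \|y\|\le1.
\]
\end{defn}
This property is preserved by affine conjugation and by perturbations that are
small enough on compact sets.

\begin{thm}[Sharpness of the rate and of the threshold]\label{thm:main}
Let $n=2$, $\alpha>0$ and $\lambda<-c(\alpha)$.
\begin{enumerate}
\item There are smooth $f\in\F(m,L)$ and $g\in\F(m_g,L_g)$, a period $T$ and a
$T$-periodic input such that $\Pi$ has a fixed point at which the spectral radius
of $D\Pi$ exceeds $\e^{\lambda T}$.
\item Suppose that $\alpha>\astar$ and $\lambda>0$, and let $\delta>0$. Then the
following holds for all large $T$. For every $\e^{\lambda T}$-Lipschitz function
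$q\colon[-1,1]\to[-2,2]$, there are smooth $f\in\F(m,L)$ and $g\in\F(m_g,L_g)$ and
a $T$-periodic trigonometric polynomial $u$ such that $\Pi$ $\delta$-imitates $q$.
\end{enumerate}
\end{thm}

By (i), no choice of norm improves the rate $c(\alpha)$, even if the norm depends
on $f$ and $g$. The idea of the proof is that an input can hold the state at one
point and then move it to another almost instantly. Nearby trajectories then obey
a switched system, which we describe as follows.

\begin{defn}[Modes and schedules]
A \emph{mode} is a vector field
\[
X(\xi)=-\xi+P\bigl(W\xi+\nabla\psi(\xi)\bigr),\qquad
\|W-wI\|+\sup\|\nabla^2\psi\|<r,
\]
where $P$ and $W$ are symmetric, $0\preceq P\preceq I$, and $\psi$ is smooth and
bounded with bounded gradient. It is \emph{linear} if $\psi=0$. A \emph{schedule}
is a finite list of modes $X_1,\dots,X_J$ with positive durations. Its \emph{map}
$\Phi$ is obtained by running their flows in order. A finite convex function $g$
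\emph{carries} the schedule if there are points $v_j$ with $D\prox(v_j)=P_j$ whose
images $x_j=\prox(v_j)$ are distinct.
\end{defn}

Lemma~\ref{lem:realize} in the Appendix turns a schedule carried by $g$ into a
period map of~\eqref{eq:dyn}. Lemma~\ref{lem:fold} builds a schedule that
imitates $q$ from linear modes whose average is a saddle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma$ attain the maximum in~\eqref{eq:rate}, and choose $y\in\R^2$ with
$\|y\|=\sigma$ and $\|y-ae_1\|=d$. Choose symmetric orthogonal matrices $R_1,R_2$
with $dR_1e_1=y-ae_1$ and $\sigma R_2e_1=y$. For $0<\vartheta<1$, the matrices
\[
P=aI+\vartheta dR_1,\qquad W=wI+\vartheta rR_2
\]
define a linear mode $A_1=-I+PW$. As $\vartheta\to1$,
\[
\mu:=\ip{e_1}{A_1e_1}\ \longrightarrow\ -1+w\ip y{e_1}+r\sigma=-c(\alpha).
\]
Fix $\vartheta$ with $\mu>\lambda$. Let $A_2$ be the conjugate of $A_1$ by
$\diag(1,-1)$, which is again a linear mode. Then
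\[
\tfrac12(A_1+A_2)=\diag(\mu,-\nu),\qquad
\mu-\nu=\tr(PW)-2\le\tr P-2<0,
\]
where we used $W\preceq I$. The spectrum of $P$ lies in $(p_-,p_+)$. By
Lemma~\ref{lem:plant}, any schedule made of $A_1$, $A_2$ and modes with $P=aI$ is
carried by a smooth $g\in\F(m_g,L_g)$.

For (i), run $A_1$ and $A_2$ for time $T/2$ each. The resulting map
$I+T\diag(\mu,-\nu)+O(T^2)$ has spectral radius above $\e^{\lambda T}$ for small
$T$. Choose $f$ by Lemma~\ref{lem:plant}. By Lemma~\ref{lem:realize}(ii), some
input makes $x_1$ a fixed point with $D\Pi(x_1)$ as close to this map as we wish.
For (ii), apply Lemma~\ref{lem:fold} with $p=a$, and then
Lemma~\ref{lem:realize}(i).
\end{proof}

\begin{cor}[Multistability and horseshoes]\label{cor:chaos}
Let $n=2$, $\alpha>\astar$ and $0<\lambda<-c(\alpha)$.
\begin{enumerate}
\item For every $K$, some period map as in Theorem~\ref{thm:main}(ii) sends each
of $K$ disjoint compact boxes into its own interior.
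\item For all large $T$, some such period map has a compact invariant set that
factors onto the full shift on $K=\lfloor\e^{\lambda T}/2\pi\rfloor$ symbols, and
it has periodic points of every least period.
\end{enumerate}
In particular, entrainment fails for some $f,g$ at every $\alpha>\astar$.
\end{cor}
\begin{proof}
For $0\le k<K$ let $I_k=[-1+\frac{2k}K,-1+\frac{2k+1}K]$ and
$D_k=I_k\times\{\|y\|\le1\}$. For (i), let $q$ be piecewise linear and equal on
each $I_k$ to the midpoint of $I_k$, and take $\delta=1/(2K)$.

For (ii), take $q(s)=-2\cos(\pi K(s+1))$ and $\delta=1$, and write
$\Pi=(\Pi_1,\Pi_\perp)$. On $D_k$ we have $\|\Pi_\perp\|<1$. Moreover,
$\Pi_1<-1$ on the left face and $\Pi_1>1$ on the right face. Given symbols $k_i$,
$i\in\mathbb Z/N\mathbb Z$, consider the self-map of $\prod_iD_{k_i}$ given by
\[
s_i\mapsto\mathrm{proj}_{I_{k_i}}\bigl(s_i+s_{i+1}-\Pi_1(s_i,y_i)\bigr),\qquad
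y_i\mapsto\Pi_\perp(s_{i-1},y_{i-1}).
\]
It has a fixed point by Brouwer's theorem. By the inequalities on the faces, no
$s_i$ is then an endpoint of $I_{k_i}$, so $\Pi(s_i,y_i)=(s_{i+1},y_{i+1})$. Thus
every periodic itinerary is followed by an orbit with the same period. The points
whose full orbit stays in $\bigcup_kD_k$ form a compact invariant set, on which
the itinerary is continuous. The set of itineraries is therefore closed and dense
in the shift space, so it is the whole space.
\end{proof}

\begin{remark}
These examples are consistent with~\cite{GDB}. At each time they satisfy the
proximal PL condition with constant $\min\{m,1/\alpha\}$, as one sees by
evaluating the maximum in that condition at
$x+\min\{1,\alpha m\}(x^\star-x)$, where $x^\star$ is the minimizer. The chaos
thus occurs within the tracking error. Replacing $(f,g,u)$ by
$(\beta^2f(\cdot/\beta),\beta^2g(\cdot/\beta),\beta u)$ preserves the classes and
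rescales the dynamics, so $u$ and $\dot u$ can be made arbitrarily small.
\end{remark}

\subsection{The worst-case entropy}
Let $\operatorname{ent}(f,g,u)$ be $1/T$ times the supremum of the topological
entropy of $\Pi$ over its compact invariant sets. We use the following
consequence of Ruelle's inequality and the variational principle~\cite{Rue,KH}.
Suppose that $\Pi$ is $C^1$ and that, on a compact invariant set, $D\Pi$
multiplies volumes of every dimension by at most $M\ge1$. Then the entropy on that
set is at most $\log M$.

\begin{thm}[Exact entropy bound]\label{thm:entropy}
For every $n\ge1$ and $\alpha>0$,
\[
\sup\ \operatorname{ent}(f,g,u)=\lfloor n/2\rfloor\,\max\{0,-c(\alpha)\},
\]
where $f\in\F(m,L)$ and $g\in\F(m_g,L_g)$ range over $C^2$ functions on $\R^n$
and $u$ ranges over continuous periodic inputs.
\end{thm}
\begin{proof}
The Jacobian of~\eqref{eq:dyn} is $A=-I+PW$, where $P,W$ are symmetric,
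$p_-I\preceq P\preceq p_+I$ and $\|W-wI\|\le r$. Under the variational equation,
the volume of a parallelepiped has logarithmic derivative $\tr(EA)$, where $E$ is
the orthogonal projection onto its span. This trace is affine in $P$. It thus
suffices to bound it at the extreme points $P=p_-I+(p_+-p_-)E'$, where $E'$ is an
orthogonal projection.

By Jordan's lemma on two projections (see~\cite{Hal}), $\R^n$ is an orthogonal
sum of lines and planes invariant under $E$ and $E'$, with $E$ of rank one on
each plane. So the range of $E$ has an orthonormal basis in which all but at most
$\lfloor n/2\rfloor$ vectors are eigenvectors of $P$. An eigenvector $\xi$ with
eigenvalue $p\in[0,1]$ contributes $\ip\xi{A\xi}=-1+p\ip\xi{W\xi}\le0$ to the
trace. Any other basis vector contributes at most $-c(\alpha)$,
by~\eqref{eq:osl}, because $(\xi,W\xi,PW\xi)$ satisfies~\eqref{eq:incr}. This
proves the upper bound.

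For the lower bound we may assume $n\ge2$ and $c(\alpha)<0$. Take the separable
sum of $\lfloor n/2\rfloor$ copies of the problem in
Corollary~\ref{cor:chaos}(ii), with one unforced quadratic coordinate if $n$ is
odd. A compact invariant set factors onto the shift on $K^{\lfloor n/2\rfloor}$
symbols. Let $T\to\infty$, and then $\lambda\to-c(\alpha)$.
\end{proof}

\subsection{Extensions to a fixed loss or regularizer}
So far both $f$ and $g$ were chosen adversarially. Entrainment can also fail when
either one is prescribed. Call a loss \emph{admissible} if it is strongly convex
with Lipschitz gradient, and call a polynomial of degree at most two
\emph{quadratic}.

\begin{thm}[Only quadratics always entrain]\label{thm:rigid}
Let $n\ge2$.
\begin{enumerate}
\item An admissible $C^2$ loss gives entrainment for all $\alpha>0$ and all CCP
regularizers if and only if it is quadratic.
\item For fixed $\alpha>0$, a finite convex regularizer gives entrainment for all
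admissible losses if and only if it is quadratic.
\end{enumerate}
\end{thm}
\begin{proof}
Sufficiency follows from standard Lyapunov arguments; compare~\cite{Ant,Bol,AA}.
Let $\xi$ be the difference of two solutions. If $\nabla^2f\equiv H$,
monotonicity of $\partial g$ gives $\ip{\dot\xi+\alpha H\xi}{\dot\xi+\xi}\le0$,
and hence $\frac d{dt}\ip\xi{(I+\alpha H)\xi}\le-2\alpha\ip\xi{H\xi}$. If $g$ is
quadratic, then $\prox$ has a constant Jacobian $0\prec P\preceq I$, and
$\frac d{dt}\ip\xi{P^{-1}\xi}\le-2\alpha m\|\xi\|^2$. In both cases the dynamics
contract in a weighted norm.

For necessity in (i), let $f$ be nonquadratic. By Lemma~\ref{lem:pair}, there are
Hessians $H_1,H_2$ of $f$ at distinct points $x_1,x_2$ and matrices
$Q_1,Q_2\succ0$ such that $Q_1H_1+Q_2H_2$ has the eigenvalue $-1$. Fix $\beta>0$
with $P_i:=\beta Q_i\prec I$, and set $A_i=-I+P_i(I-\alpha H_i)$. As
$\alpha\to\infty$, the matrix $(A_1+A_2)/\alpha$ tends to a matrix with the
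eigenvalue $\beta$. So for large $\alpha$, $A_1+A_2$ has an eigenvalue with
positive real part. Lemma~\ref{lem:plant} supplies a $g$ that carries the two
modes at $x_1,x_2$.

For necessity in (ii), let $g$ be nonquadratic. The map $\prox$ is Lipschitz,
onto and not affine. By the area formula it has a nonsingular Jacobian
$P_1\succ0$ at some $v_1$. By Lemma~\ref{lem:pair} and transposition, there are a
Jacobian $P_2$ at some $v_2\ne v_1$ and matrices $Q_1,Q_2\succ0$ such that
$P_1Q_1+P_2Q_2$ has the eigenvalue $-1$. The images $x_1,x_2$ of $v_1,v_2$ differ,
because otherwise $\prox$ would be constant on $[v_1,v_2]$ and $P_1$ would be
singular. Take $H_i=\beta Q_i$ with $\beta$ large and define $A_i$ as before.
Again $A_1+A_2$ has an eigenvalue with positive real part. Lemma~\ref{lem:plant}
supplies an admissible $f$ with Hessian $H_i$ at $x_i$.

In both cases, choose $m,L$ so that $f\in\F(m,L)$ and the spectra of $H_1,H_2$
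lie in $(m,L)$. The map $\e^{\tau A_2}\e^{\tau A_1}=I+\tau(A_1+A_2)+O(\tau^2)$ has
spectral radius above $1$ for small $\tau>0$. Lemma~\ref{lem:realize}(ii) then
gives an unstable periodic solution, which rules out entrainment.
\end{proof}

\section{Applications and Examples}\label{sec:apps}

\subsubsection*{Example \#1: Sparse regression}
With a strongly convex least-squares loss, the $\ell_1$-regularized dynamics
entrain at every step size, by Theorem~\ref{thm:rigid}(i). With general losses,
the $\ell_1$ norm already forces the threshold of Corollary~\ref{cor:ccp}.

\begin{cor}\label{cor:l1}
Let $g=\|\cdot\|_1$, let $c$ and $\astar$ be as in Corollary~\ref{cor:ccp}, and
let $\alpha>\astar$ and $0<\lambda<-c(\alpha)$. Then the conclusions of
Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:chaos} hold with this $g$ in
all large dimensions. They hold in dimension two, for some $\lambda>0$, whenever
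$\alpha\bigl(\sqrt2(L-m)-(L+m)\bigr)>2$.
\end{cor}
\begin{proof}
For nonempty $S\subseteq\{1,\dots,n\}$, let $P_S$ be the coordinate projection
and $\mathbf1_S$ the indicator vector. If $x$ is positive on $S$ and zero
elsewhere, soft thresholding sends $x+\alpha\mathbf1_S$ to $x$ with Jacobian
$P_S$. So $g$ carries every schedule whose matrices $P_j$ are of this form. By
Lemmas~\ref{lem:realize} and~\ref{lem:fold} with $p=1$, we need only find such
linear modes with a suitable average.

Fix $1\le k\le n$ and $0<r'<r$, and put $s=\sqrt{k/n}$. For $|S|=k$, let $b_S$ be
the unit vector bisecting $\mathbf1/\sqrt n$ and $\mathbf1_S/\sqrt k$, and set
$W_S=wI+r'(2b_Sb_S^\top-I)$. The average of $-I+P_SW_S$ over all such $S$
commutes with permutations. It therefore acts as a scalar $\mu$ on $\mathbf1$ and
as a scalar $-\nu$ on $\mathbf1^\perp$. We have
$\frac1n\ip{\mathbf1}{P_SW_S\mathbf1}=ws^2+r's$ and
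$\tr(P_SW_S)=kw+r'(1+s-k)$. Hence
\[
\mu=-1+ws^2+r's,\qquad \nu=1-ws^2+r'\,\frac{k-1}{n-1}.
\]
Since $\alpha>\astar$, we have $w<0$, and the maximizer in~\eqref{eq:rate} is
$\sigma=r/(2|w|)\in(0,1)$. Take $k=\lceil n\sigma^2\rceil$. Then
$\nu-\mu\ge2+s(2|w|s-r')>0$, and $\mu\to-c(\alpha)$ as $n\to\infty$ and $r'\to r$.

For $n=2$ take $k=1$. Then $\mu-\nu=\tr(P_SW_S)-2<0$, and the stated inequality
says that $\mu>0$ for $r'$ near $r$. Finally, the proof of
Corollary~\ref{cor:chaos} does not depend on the dimension.
\end{proof}

For $m=1$ and $L=100$, the bound~\eqref{eq:old} covers $\alpha<0.02$. Entrainment
in fact holds for $\alpha<4/81\approx0.0494$, and chaos is possible with two
variables and the $\ell_1$ norm for every $\alpha\ge0.0513$.

\subsubsection*{Example \#2: Nuclear norm regularization}
On diagonal matrices, singular value thresholding is soft thresholding of the
diagonal. Apply a loss from Corollary~\ref{cor:l1} to the diagonal of
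$X\in\R^{n\times n}$, add $\frac m2\sum_{i\ne j}X_{ij}^2$, and use a diagonal
input. The diagonal matrices are then invariant and contain the same horseshoe.
So $4/(\sqrt L-\sqrt m)^2$ is also the exact dimension-free threshold for the
nuclear norm.

\subsubsection*{Example \#3: Ridge terms and smoothing}
Formula~\eqref{eq:Delta} shows which curvature bounds on $g$ remove the threshold.
If $L_g=\infty$, then $\astar=\infty$ exactly when
\[
m_g\ge\frac{(L-m)^2}{8(L+m)}.
\]
An elastic net $\|x\|_1+\frac{m_g}2\|x\|^2$ with such a weight therefore entrains
at every step size. A smoothness bound alone never suffices. If $m_g=0$, then
$\Delta>0$ for every $L_g>0$, because $L+m>2\sqrt{Lm}$.

\section{Discussion}
The cost of the proximal gradient dynamics is well behaved at every step size,
but independence from the initial condition can be guaranteed only up to $\astar$.
The single function $c(\alpha)$ describes both regimes. It is the exact worst-case
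contraction rate below $\astar$, and $-c(\alpha)$ is the exact worst-case entropy
per pair of coordinates above $\astar$.

These are worst-case statements. Our inputs contain short pulses, and the chaotic
sets are small compared with the forced motion. We have not determined the
threshold for a single sinusoid, nor for the $\ell_1$ norm in a fixed dimension.
At $\alpha=\astar$, Theorem~\ref{thm:contract} shows that distances between
trajectories do not grow, but it does not decide entrainment.

\appendix
\section{Technical Results}

\begin{lemma}[Prescribing Hessians]\label{lem:plant}
Let $0\le m'<L'\le\infty$, let $x_1,\dots,x_J$ be distinct, and let
$H_1,\dots,H_J$ be symmetric with spectra in $(m',L')$. Then some smooth
$h\in\F(m',L')$ has Hessian $H_j$ on a neighborhood of $x_j$ for every $j$. In
particular, a schedule whose $P_j$ have spectra in $(p_-,p_+)$ is carried by a
smooth $g\in\F(m_g,L_g)$, with any prescribed distinct points $x_j$.
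\end{lemma}
\begin{proof}
Fix $\beta\in(m',L')$ and a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on
$(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put
\[
h(x)=\frac\beta2\|x\|^2+\frac12\sum_j\chi\bigl(\varepsilon\log\|x-x_j\|\bigr)
\ip{x-x_j}{(H_j-\beta I)(x-x_j)}.
\]
For small $\varepsilon$ the cutoffs have disjoint supports. The first and second
derivatives of the $j$th cutoff are $O(\varepsilon/\|x-x_j\|)$ and
$O(\varepsilon/\|x-x_j\|^2)$. So $\nabla^2h$ is uniformly within $O(\varepsilon)$
of a convex combination of $\beta I$ and some $H_j$, which proves the first
claim. For the second, prescribe $\nabla^2g(x_j)=(P_j^{-1}-I)/\alpha$ and take
$v_j=x_j+\alpha\nabla g(x_j)$.
\end{proof}

\begin{lemma}[Realizing a schedule]\label{lem:realize}
Let a finite convex $g$ carry a schedule with total duration $T$ and map $\Phi$,
and let $\delta>0$.
\begin{enumerate}
\item For every compact $D\subset\R^n$, there are a smooth $f\in\F(m,L)$, a
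$T$-periodic trigonometric polynomial $u$ and an $\varepsilon>0$ such that
\begin{equation}\label{eq:approx}
\bigl\|\varepsilon^{-1}\bigl(\Pi(x_1+\varepsilon\xi)-x_1\bigr)-\Phi(\xi)\bigr\|
<\delta\qquad\text{for all }\xi\in D.
\end{equation}
\item Suppose that the modes are linear, and let $f\in\F(m,L)$ be any $C^2$
function with $I-\alpha\nabla^2f(x_j)=W_j$ for all $j$. Then for some
$T$-periodic input, $\|\Pi(x_1+\xi)-x_1-\Phi\xi\|\le\delta\|\xi\|$ for all small
$\xi$. If $\Phi$ has spectral radius above $1$ and $\delta$ is small enough, the
fixed point $x_1$ is unstable.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:plant}, some smooth $f_0\in\F(m,L)$ satisfies
$I-\alpha\nabla^2f_0=W_j$ on disjoint balls centered at the $x_j$. Let
$0\le\chi_j\le1$ be a smooth cutoff supported in the $j$th ball and equal to $1$
near $x_j$. Put
\[
f(x)=f_0(x)-\frac{\varepsilon^2}\alpha\sum_j\chi_j(x)\,
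\psi_j\Bigl(\frac{x-x_j}\varepsilon\Bigr).
\]
On the $j$th ball, $I-\alpha\nabla^2f=W_j+\chi_j\nabla^2\psi_j+O(\varepsilon)$.
Hence $f\in\F(m,L)$ for small $\varepsilon$. Also
$\nabla f-\nabla f_0=O(\varepsilon)$ uniformly.

Divide $[0,T]$ into the time slots of the schedule, and let $\tau_0>0$ be small.
Choose a smooth $T$-periodic curve $\bar x$ that rests at $x_j$ during the $j$th
slot, except in its last $\tau_0$ units of time, when it moves to $x_{j+1}$. Here
$x_{J+1}=x_1$. Let $\bar z=\bar x+\dot{\bar x}$. Put $\bar v=v_j$ during the $j$th
rest. During the moves, let $\bar v$ be $\bar z$ plus $\alpha$ times the
least-norm subgradient of $g$ at $\bar z$. Then $\prox(\bar v)=\bar z$, and
$\bar v$ is bounded and measurable because $g$ is finite. Define $u$ by
\[
\bar v=\bar x-\alpha\nabla f_0(\bar x)+\alpha u.
\]
If $x$ solves~\eqref{eq:dyn}, then $\xi=(x-\bar x)/\varepsilon$ satisfies
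\[
\dot\xi=-\xi+\frac{\prox(\bar v+\varepsilon\eta)-\prox(\bar v)}\varepsilon,
\qquad
\eta=\xi-\frac\alpha\varepsilon
\bigl(\nabla f(\bar x+\varepsilon\xi)-\nabla f_0(\bar x)\bigr).
\]
Thus $\|\dot\xi\|\le C(1+\|\xi\|)$, with $C$ independent of $\varepsilon$ and
$\tau_0$. Solutions starting in $D$ are therefore uniformly bounded on $[0,T]$,
and each move changes them by $O(\tau_0)$.

During the $j$th rest, $\eta=W_j\xi+\nabla\psi_j(\xi)$ for small $\varepsilon$.
As $\varepsilon\to0$, the equation for $\xi$ then converges to $\dot\xi=X_j(\xi)$
uniformly on bounded sets. Gr\"onwall's inequality gives~\eqref{eq:approx} for
all small $\tau_0$ and $\varepsilon$. With these fixed, \eqref{eq:approx}
persists when $u$ is replaced by a trigonometric polynomial close to it in
$L^1(0,T)$.

(ii) Repeat the argument with $f_0=f$ and with $D$ the unit sphere, omitting the
final replacement of $u$. Now $\bar x$ is a solution and neither $f$ nor $u$
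depends on $\varepsilon$, so~\eqref{eq:approx} is the stated bound.

For instability, choose $\varrho>1$ below the spectral radius of $\Phi$ and
different from the moduli of its eigenvalues. Split the spectrum at modulus
$\varrho$ and use adapted Euclidean norms on the two invariant subspaces. This
gives a quadratic form $Q$, positive somewhere, with
$Q(\Phi\xi)\ge\varrho^2Q(\xi)+\|\xi\|^2$. For small $\delta$ we get
$Q(\Pi(x_1+\xi)-x_1)\ge\varrho^2Q(\xi)$ on a ball around $\xi=0$. Every orbit
that starts in this ball with $Q>0$ must leave it.
\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
Let $n\ge2$, $p\in(0,1]$ and $\delta>0$. Suppose that finitely many linear modes
have average $\bar A=\diag(\mu,-\nu,\dots,-\nu)$ in some orthonormal basis, and
that $0<\lambda<\mu<\nu$. Then for all large $T$, every $\e^{\lambda T}$-Lipschitz
$q\colon[-1,1]\to[-2,2]$ is $\delta$-imitated by the map of a schedule of duration
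$T$ that uses only these modes and modes with $P=pI$.
\end{lemma}
\begin{proof}
We work in the given basis. With $\kappa=1-pw$, a mode with $P=pI$ has the form
$-\kappa\xi+p(W-wI)\xi+p\nabla\psi(\xi)$. Let
\[
B_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
B_2=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad\text{so that}\quad
B_2B_1=\begin{pmatrix}0&-1\\1&3\end{pmatrix},
\]
and extend these matrices by the identity on the other coordinates. Both $B_i$
are positive definite. Fix $\tau$ with $pr\tau>\max\{1,\|\log B_1\|,\|\log B_2\|\}$.
Call a map \emph{reachable in time $t$} if it is a locally uniform limit of maps
of allowed schedules of duration $t$. Reachable maps can be composed, and their
times add.

\emph{Bending.} Let $b\in C_c^\infty(\R)$ satisfy $|b'|\le\frac14$, and put
$e=e_1+e_2$. For $0\le t\le\tau$, set
$N_t(\zeta)=\zeta+\frac t\tau b(\ip e\zeta)e$. The function
$s\mapsto s+\frac{2t}\tau b(s)$ has derivative at least $\frac12$; let $\theta_t$
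be its inverse. Then $N_t$ is the flow of $\nabla\varphi_t$, where
\[
\varphi_t(\zeta)=\frac1\tau\int_0^{\ip e\zeta}b(\theta_t(s))\,ds,
\qquad\|\nabla^2\varphi_t\|\le\frac1\tau.
\]
Hence $\e^{-\kappa t}N_t$ is the flow of $-\kappa\xi+p\nabla\psi_t(\xi)$, where
$\psi_t(\xi)=p^{-1}\e^{-2\kappa t}\varphi_t(\e^{\kappa t}\xi)$. For each fixed $t$
this field is a mode with $W=wI$, since $\|\nabla^2\psi_t\|\le1/(p\tau)<r$.
Freezing $t$ on short subintervals shows that $\e^{-\kappa\tau}N_\tau$ is
reachable in time $\tau$.

\emph{Turning.} The linear mode with $P=pI$ and $W=wI+(p\tau)^{-1}\log B_i$ has
time-$\tau$ map $\e^{-\kappa\tau}B_i$.

\emph{Stretching.} By the Lie product formula, $\e^{t\bar A}$ is reachable in
time $t$.

For $T>3\tau$, it follows that
\[
\Psi=\e^{-3\kappa\tau}\,\e^{(T-3\tau)\bar A}B_2B_1N_\tau
\]
is reachable in time $T$. Put $\Gamma=\e^{-3\kappa\tau+\mu(T-3\tau)}$, and take
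$T$ so large that $\Gamma\ge4\e^{\lambda T}$. By extension and mollification,
choose $\tilde q\in C_c^\infty(\R)$ with $|\tilde q|\le2$,
$|\tilde q'|\le\Gamma/4$, and $|\tilde q-q|\le\delta/2$ on $[-1,1]$. Take
$b=-\tilde q/\Gamma$ and write $\xi=(\xi_1,\xi_\perp)$. For $|\xi_1|\le1$ and
$\|\xi_\perp\|\le1$,
\[
\Psi_1(\xi)=\tilde q(\xi_1+\xi_2)-\Gamma\xi_2,\qquad
\|\Psi_\perp(\xi)\|\le C\e^{-\nu T},
\]
with $C$ independent of $T$ and $q$. Use the coordinates $s=\xi_1$ and
$y=\xi_\perp/\rho$, where $\rho=\e^{-(\mu+\nu)T/2}$. For $|s|\le1$ and
$\|y\|\le1$, the distance from $\Psi(s,y)$ to $(q(s),0)$ is at most
\[
\frac\delta2+\frac54\Gamma\rho+\frac{C\e^{-\nu T}}\rho
=\frac\delta2+O\bigl(\e^{-(\nu-\mu)T/2}\bigr).
\]
So for large $T$, uniformly in $q$, the map $\Psi$ $\delta$-imitates $q$. The
same holds for every schedule map close enough to $\Psi$.
\end{proof}

\begin{lemma}[Two Jacobians suffice]\label{lem:pair}
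Let $n\ge2$, and let $G\colon\R^n\to\R^n$ be Lipschitz and not affine, with a
nonsingular Jacobian $S_1$ at some point. Then $G$ has a Jacobian $S_2$ at another
point such that $Q_1S_1+Q_2S_2$ has the eigenvalue $-1$ for some symmetric
$Q_1,Q_2\succ0$.
\end{lemma}
\begin{proof}
Suppose that $DG=\ell(x)S_1$ almost everywhere, with $\ell$ scalar. Then the $i$th
component of $S_1^{-1}G$ depends only on the $i$th coordinate. So $\ell$ is a
function of the first coordinate alone, and also of the second alone. Hence $\ell$
is constant and $G$ is affine, a contradiction.

Thus some Jacobian $S_2$ is not a multiple of $S_1$, and there is a $\xi$ for
which $a_1=S_1\xi$ and $a_2=S_2\xi$ are linearly independent. By independence we
can choose $b_1,b_2$ with $b_1+b_2=-\xi$ and $\ip{a_i}{b_i}=1$. The matrices
$Q_i=b_ib_i^\top+I-a_ia_i^\top/\|a_i\|^2$ are positive definite and satisfy
$Q_ia_i=b_i$. Therefore $(Q_1S_1+Q_2S_2)\xi=-\xi$.
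\end{proof}

\begin{thebibliography}{99}\small
\bibitem{GDB} A. Gokhale, A. Davydov, and F. Bullo, ``Proximal gradient dynamics:
Monotonicity, exponential convergence, and applications,'' arXiv:2409.10664, 2024.
\bibitem{Ant} A. S. Antipin, ``Minimization of convex functions on convex sets by
means of differential equations,'' \emph{Differential Equations}, vol.~30, 1994.
\bibitem{Bol} J. Bolte, ``Continuous gradient projection method in Hilbert
spaces,'' \emph{J. Optim. Theory Appl.}, vol.~119, 2003.
\bibitem{AA} B. Abbas and H. Attouch, ``Dynamical systems and forward-backward
algorithms associated with the sum of a convex subdifferential and a monotone
cocoercive operator,'' \emph{Optimization}, vol.~64, 2015.
\bibitem{RdBS} G. Russo, M. di Bernardo, and E. D. Sontag, ``Global entrainment of
transcriptional systems to periodic inputs,'' \emph{PLoS Comput. Biol.}, vol.~6, 2010.
\bibitem{HJ} S. Hassan-Moghaddam and M. R. Jovanovi\'c, ``Proximal gradient flow
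and Douglas--Rachford splitting dynamics: Global exponential stability via
integral quadratic constraints,'' \emph{Automatica}, vol.~123, 2021.
\bibitem{DCGRB} A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo,
``Time-varying convex optimization: A contraction and equilibrium tracking
approach,'' arXiv:2305.15595.
\bibitem{CGDRB} V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo,
``Euclidean contractivity of neural networks with symmetric weights,''
\emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{GM} P. Giselsson and W. M. Moursi, ``On compositions of special cases of
Lipschitz continuous operators,'' \emph{Fixed Point Theory Algorithms Sci. Eng.}, 2021.
\bibitem{RHY} E. K. Ryu, R. Hannah, and W. Yin, ``Scaled relative graphs:
Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.},
vol.~194, 2022.
\bibitem{Son} E. D. Sontag, ``An observation regarding systems which converge to
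steady states for all constant inputs, yet become chaotic with periodic inputs,''
arXiv preprint, 2009.
\bibitem{NRS} E. V. Nikolaev, S. J. Rahi, and E. D. Sontag, ``Subharmonics and
chaos in simple periodically forced biomolecular models,'' \emph{Biophys. J.},
vol.~114, 2018.
\bibitem{Lib} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{Hen} M. H\'enon, ``A two-dimensional mapping with a strange attractor,''
\emph{Comm. Math. Phys.}, vol.~50, 1976.
\bibitem{ZG} P. Zgliczy\'nski and M. Gidea, ``Covering relations for
multidimensional dynamical systems,'' \emph{J. Differential Equations}, vol.~202, 2004.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{Rue} D. Ruelle, ``An inequality for the entropy of differentiable maps,''
\emph{Bol. Soc. Brasil. Mat.}, vol.~9, 1978.
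\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory
of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{Hal} P. R. Halmos, ``Two subspaces,'' \emph{Trans. Amer. Math. Soc.},
vol.~144, 1969.
\end{thebibliography}
\end{document}
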